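\documentclass[11pt, a4paper]{amsart}

\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath, amssymb, amsthm, mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\mc}{\mathcal}
\newcommand{\br}{{\boldsymbol r}}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\id}{\operatorname{id}}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\mix}{\mathrm{mix}}
\newcommand{\cO}{\overline\Omega}
\newcommand{\dpair}[2]{\left\langle#1,#2\right\rangle}

\begin{document}

\title{Pointwise Convergence of the Singular Value Decomposition in Sobolev Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The singular value decomposition (SVD) of a bivariate function is defined in terms
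of $L^2$, and the singular functions depend on the function globally. A function in
$H^1((0,1)^2)$ can be unbounded, yet it has point values outside a set of zero
capacity. We ask whether the SVD recovers these values. We prove that the SVD of such
a function, truncated at the singular value $t$, is uniformly equiconvergent with
the moving average at scale $t$. Hence it converges exactly at those points where
the averages converge, and it converges uniformly if and only if the function is
continuous up to the boundary. A set lies in the divergence set of some $H^1$
function if and only if it has zero capacity.

The same results hold, with scale $t^{2/d}$, for the truncated higher-order and
hierarchical SVD in $H^{d/2}((0,1)^d)$. The order $d/2$ is sharp: for every
$0<s<d/2$, the truncations of some continuous function in $H^s$ diverge on a set of
positive $H^s$-capacity. Finally, the SVD of a continuous function in $H^1((0,1)^2)$
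can fail to converge absolutely on a set of positive capacity. We determine the
critical size of such sets on a logarithmic scale.
\end{abstract}

\maketitle

\section{Introduction}
\subsection{Point Values of Low-Rank Approximations}
We start with two situations in which a low-rank approximation is used pointwise.
Suppose that the solution $u$ of an elliptic problem on $(0,1)^2$ is stored in the
compressed form
\begin{align}\label{eq:ur}
    u_r=\sum_{k=1}^r\sigma_k\psi_k\otimes\phi_k,
\end{align}
obtained by truncating its singular value decomposition (SVD). The truncation
minimizes the $L^2$-error. The quantity of interest, however, is often the value of
$u$ at a point or its maximum along an interface, and the $L^2$-error controls
neither. As a second example, let $u\geq 0$ be a density. Truncation does not preserve
the sign, and one would like to know that the negative part of $u_r$ becomes uniformly
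small.

The natural regularity class for such problems is $H^1$. In two dimensions it narrowly
fails to embed into $L^\infty$, so estimates in the $H^1$-norm do not answer these
questions either. Still, the local averages of an $H^1$ function converge
\emph{quasi-everywhere}, i.e., outside a set of zero capacity. These limits are the
point values that one can hope to recover from \eqref{eq:ur}.

\subsection{Convergence of the Singular Value Decomposition}
Ali and Nouy \cite{AN1, AN2} studied the $L^2$-SVD of $H^1$ functions and its
higher-order version (HOSVD), with errors measured in $H^1$. They expressed the
$H^1$-norm of $u_r$ through the series
\begin{align}\label{eq:AN}
    \sum_k\sigma_k^2\left(1+\|\psi_k'\|_{L^2}^2+\|\phi_k'\|_{L^2}^2\right),
\end{align}
and they related convergence to Bernstein inequalities for the singular functions. In
particular, the terms of the SVD are orthogonal in $H^1$. Orthogonality alone does not
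imply pointwise convergence, and it is natural to ask where this particular orthogonal
series converges.

The pointwise results that we know of fall into two groups. Uniform convergence holds
for continuous positive definite kernels \cite{Mercer} and under Lipschitz-type
conditions \cite{Hammerstein, TT}. Hackbusch \cite{Linf} obtained $L^\infty$-estimates
for tensor truncations in $d$ variables from the Gagliardo--Nirenberg inequality,
which requires Sobolev regularity of order greater than $d/2$. Under weaker
assumptions, Smithies \cite{Smithies} and Jeong and Townsend \cite{JT} proved
convergence almost everywhere. The latter work also discusses how convergence can fail
for continuous kernels. These results do not identify the points of convergence for an
$H^1$ function, which need be neither bounded nor continuous.

The purpose of this paper is to identify them. Let $A_hu(x)$ be the mean of $u$ over
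the part of the domain that lies in the cube with center $x$ and side $2h$. For
$u\in H^1((0,1)^2)$ of infinite rank, our main result (Theorem \ref{thm:main}) gives
\begin{align}\label{eq:intro}
    \lim_{r\to\infty}\|u_r-A_{\sigma_r}u\|_{L^\infty}=0.
\end{align}
Thus the singular value acts as a length scale. Apart from this single number,
$u_r(x)$ is asymptotically determined by the restriction of $u$ to any neighborhood of
$x$. We prove the corresponding statement in $H^{d/2}((0,1)^d)$ for the HOSVD and for
the hierarchical SVD on any tree, with no relation imposed between the different
ranks. It follows that the truncations converge uniformly for continuous functions,
respect upper and lower bounds asymptotically, and converge quasi-everywhere. Every set
of zero capacity lies in a divergence set.

We then show two limitations. In $H^s((0,1)^d)$ with $0<s<d/2$, quasi-everywhere
convergence fails, even for continuous functions (Theorem \ref{thm:sub}). So for $H^1$
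it holds only if $d=2$. Moreover, the convergence in $H^1((0,1)^2)$ depends on
cancellation. Consider measures for which balls of radius $\rho$ have mass
$O(\log^{-\gamma}(1/\rho))$. The SVD converges almost everywhere for all such measures
as soon as $\gamma>1$, whereas absolute convergence almost everywhere is guaranteed if
and only if $\gamma>2$ (Theorem \ref{thm:abs}).

The models for these results come from Fourier analysis. For power series with finite
Dirichlet integral, Fej\'er's Tauberian theorem \cite{Fejer} compares partial sums with
Abel means, and Beurling \cite{Beurling} proved quasi-everywhere convergence. The idea
of comparing a thresholded sum with a linear mean of matching order appears, for the
trigonometric system, in the work of Konyagin and Temlyakov \cite{KT}. In our setting
there is no fixed basis, and the comparison must be extracted from the equations that
define the singular functions. The counterexample for $s<d/2$ uses a theorem of
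K\"orner \cite{Ko96, Ko99}.

Section \ref{sec:prelim} fixes the notation for Sobolev spaces, truncations and
capacities. In Section \ref{sec:equi} we prove equiconvergence and draw its
consequences. Section \ref{sec:sets} treats lower regularity and absolute convergence.

\section{Preliminaries}\label{sec:prelim}
Throughout, $d\geq2$ and $\Omega=(0,1)^d$. For $\alpha\subset\{1,\ldots,d\}$ we write
$\Omega_\alpha=(0,1)^\alpha$, and $\alpha^c$ is the complement of $\alpha$. Functions on
$\Omega$ are real-valued. The norms of $L^2$ and $L^\infty$ are $\|\cdot\|_0$ and
$\|\cdot\|_\infty$. Unless stated otherwise, $\lesssim$ hides a constant that depends
only on $d$ and the Sobolev order. We refer to \cite{HB} for Hilbert tensor spaces.

\subsection{Sobolev Spaces}
Let $s>0$. We equip $H^s(0,1)$ with a Hilbert norm that dominates $\|\cdot\|_0$, the
usual one if $s=1$. Let $H^{se_i}$ be the Hilbert tensor product of $H^s(0,1)$ in the
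variable $x_i$ and $L^2(0,1)$ in the other variables, with canonical norm
$\|\cdot\|_{se_i}$.

Fix a linear extension operator $E$ from $(0,1)$ to $\R$ that is bounded in $L^2$ and
in $H^s$. Applying $E$ in every variable shows that $H^s(\Omega_\alpha)$ is the
intersection of the spaces $H^{se_i}$, $i\in\alpha$, over $\Omega_\alpha$. We use the
equivalent norm
\[
    \|v\|_s^2:=\sum_{i\in\alpha}\|v\|_{se_i}^2 .
\]
For $\emptyset\neq\alpha\subsetneq\{1,\ldots,d\}$, let $\|\cdot\|_{\mix,\alpha}$ be the
canonical norm of $H^s(\Omega_\alpha)\otimes H^s(\Omega_{\alpha^c})$. For
$v\in L^2(\Omega)$, let $\hat v$ be the unitary Fourier transform of
$E^{\otimes d}v$. Then
\begin{align}\label{eq:fourier}
    \big\||\xi|^s\hat v\big\|_0\lesssim\|v\|_s,\qquad
    \big\||\xi_\alpha|^s|\xi_{\alpha^c}|^s\hat v\big\|_0\lesssim\|v\|_{\mix,\alpha}.
\end{align}

Two properties of these norms will be used repeatedly. First, an $L^2$-orthogonal
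projection that acts only on variables other than $x_i$ is also an orthogonal
projection in $H^{se_i}$. Second, if $\{f_k\}$ is orthonormal in $L^2(\Omega_\alpha)$,
Bessel's inequality gives
\begin{align}\label{eq:bessel}
    \sum_k\Big\|\int_{\Omega_\alpha}f_k\,v\,dx_\alpha\Big\|_s^2
    \leq\sum_{i\in\alpha^c}\|v\|_{se_i}^2\leq\|v\|_s^2 .
\end{align}

\subsection{Tensor Formats and Truncation}
Let $0\neq u\in L^2(\Omega)$. For $\emptyset\neq\alpha\subsetneq\{1,\ldots,d\}$ we fix
an SVD
\[
    u=\sum_k\sigma^\alpha_k\,\psi^\alpha_k\otimes\phi^\alpha_k,\qquad
    \sigma_1^\alpha\geq\sigma_2^\alpha\geq\ldots,
\]
with orthonormal systems $\{\psi_k^\alpha\}\subset L^2(\Omega_\alpha)$ and
$\{\phi_k^\alpha\}\subset L^2(\Omega_{\alpha^c})$. Sums and spans only involve indices
with $\sigma_k^\alpha>0$. The number of these is the \emph{$\alpha$-rank}, and
$\sigma_k^\alpha:=0$ for larger $k$.

Given $r_\alpha\in\N$, let $\mc P^\alpha$ be the $L^2$-orthogonal projection onto the
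span of $\{\psi_k^\alpha:k\leq r_\alpha\}$, acting on the variables $x_\alpha$. Define
$\mc Q^\alpha$ likewise with $\{\phi_k^\alpha:k\leq r_\alpha\}$ and $x_{\alpha^c}$. Then
$\mc P^\alpha u=\mc Q^\alpha u$.

\begin{definition}[Truncation]\label{def:trunc}
    A tree is a non-empty family $T$ of non-empty proper subsets of $\{1,\ldots,d\}$,
    any two of which are nested or disjoint. Enumerate it as
    $\alpha_1,\ldots,\alpha_p$ so that each set precedes its proper supersets. For
    $\br=(r_\alpha)_{\alpha\in T}\in\N^T$, the truncation of $u$ is
    \[
        u_\br:=\mc P^{\alpha_1}\cdots\mc P^{\alpha_p}u .
    \]
\end{definition}

Projections on disjoint sets of variables commute, so $u_\br$ does not depend on the
enumeration. Note that $p\leq 2d$. The tree $\{\{1\},\ldots,\{d\}\}$ gives the HOSVD,
and general trees give the hierarchical SVD of \cite{Lars}, including tensor trains.
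For $d=2$ and $T=\{\{1\}\}$ we obtain \eqref{eq:ur}. All projections are computed from
$u$ itself; we do not consider sequentially truncated variants.

\begin{definition}[Threshold]
    A number $t>0$ is a threshold for $\br$ if
    \[
        \max_{\alpha\in T}\sigma^\alpha_{r_\alpha+1}\leq t\leq
        \max_{\alpha\in T}\sigma^\alpha_{r_\alpha}.
    \]
\end{definition}

Thus all discarded singular values are at most $t$, and for at least one $\alpha$ all
retained ones are at least $t$. The largest discarded singular value is a threshold if
it is positive, and otherwise $u_\br=u$. Conversely, every sufficiently small $t>0$ is
a threshold for the ranks $\br(t)$ given by
\[
    r_\alpha(t):=\#\{k:\sigma_k^\alpha\geq t\}.
\]

\subsection{Local Averages and Capacity}
For $0<h\leq1$ and $x\in\cO$, let $A_hv(x)$ be the mean of $v$ over
$\Omega\cap\prod_i(x_i-h,x_i+h)$. All sides of this box have length at least $h$, so
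\begin{align}\label{eq:Ah}
    A_hv(x)=\dpair{v}{f_1\otimes\cdots\otimes f_d}_0\quad\text{with}\quad
    \prod_{i=1}^d\|f_i\|_0\leq h^{-d/2}.
\end{align}

Let $0<s\leq d/2$ and let $G_s$ be the Bessel kernel on $\R^d$. The
\emph{$H^s$-capacity} of $Z\subset\R^d$ is
\[
    \capa_s(Z):=\inf\{\|g\|_0^2: g\geq0,\ G_s*g\geq1\text{ on }Z\}.
\]
We need the following standard facts, see \cite[Chapters 2 and 6]{AH}.
\begin{enumerate}
    \item[(C1)] Let $f\in H^s(\R^d)$. For all $x$ outside a set of zero capacity there
    is an $\tilde f(x)\in\R$ such that the mean of $|f-\tilde f(x)|$ over the ball
    $B(x,\rho)$ tends to zero as $\rho\to0$.
    \item[(C2)] We have $\capa_s(Z)=0$ if and only if $G_s*g=+\infty$ on $Z$ for some
    $0\leq g\in L^2(\R^d)$. The function $G_s*g$ is lower semicontinuous and belongs to
    $H^s(\R^d)$.
    \item[(C3)] A finite Borel measure $\mu$ on $\cO$ with
    $\sup_x\int_0^{1/2}\mu(B(x,\rho))\rho^{2s-d-1}d\rho<\infty$ vanishes on Borel sets
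    of zero capacity.
\end{enumerate}
The last fact follows from (C2), since its hypothesis implies that $G_{2s}*\mu$ is
bounded, and hence $G_s*\mu\in L^2$.

\section{Equiconvergence of the $L^2$-SVD}\label{sec:equi}
We show that truncation at the threshold $t$ hardly changes averages over scales larger
than $t^{2/d}$, and that the truncated function hardly oscillates on smaller scales. It
is the exponent $s=d/2$ that makes these two ranges meet.

\subsection{Estimates for the Truncation}
In this subsection $s>0$ is arbitrary, $0\neq u\in H^s(\Omega)$, and $T$ is a tree.
The first lemma rests on trading $\mc P^\alpha u$ for $\mc Q^\alpha u$. This is the
mechanism by which truncations inherit regularity, cf.\ \cite{Andre, Linf} and
\cite[Theorem 4.1]{AN1}, and we claim no novelty for it. We include a proof because we
need it for all trees and without assuming that \eqref{eq:AN} converges.

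\begin{lemma}\label{lem:sob}
    The singular functions belong to $H^s$, and the numbers
    \[
        (c_k^\alpha)^2:=(\sigma_k^\alpha)^2
        \left(\|\psi_k^\alpha\|_s^2+\|\phi_k^\alpha\|_s^2\right)
    \]
    satisfy $\sum_k(c_k^\alpha)^2=\|u\|_s^2$ for every $\alpha$. For $T'\subset T$, let
    $u^{T'}$ be defined like $u_\br$, but using only the projections with
    $\alpha\in T'$. Then
    \begin{align}\label{eq:sob}
        \|u^{T'}\|_s\leq\|u\|_s,\qquad
        \|u-u^{T'}\|_s^2\leq\sum_{\alpha\in T'}\sum_{k>r_\alpha}(c_k^\alpha)^2.
    \end{align}
\end{lemma}
\begin{proof}
    Fix $i$. If $i\in\alpha$, the $k$-th term of the $\alpha$-SVD is obtained by
    projecting $u$ onto $\phi_k^\alpha$ in the variables $x_{\alpha^c}$. If
    $i\notin\alpha$, it is obtained by projecting onto $\psi_k^\alpha$ in the variables
    $x_\alpha$. In both cases these are mutually orthogonal projections in $H^{se_i}$.
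    So the terms are orthogonal in $H^{se_i}$ and their sum converges there. The limit
    is $u$, because this is true in $L^2$. Summing over $i$ gives the first assertion,
    as well as $\|u-\mc P^\alpha u\|_s^2=\sum_{k>r_\alpha}(c_k^\alpha)^2$.

    Fix $i$ again. The members of $T'$ containing $i$ form a chain
    $\beta_1\subset\cdots\subset\beta_q$. A member that does not contain $i$ and comes
    after some $\beta_j$ in the enumeration is disjoint from $\beta_j$. Hence all
    projections with $i\notin\alpha$ can be moved to the left of those of the chain.
    Since $\mc Q^{\beta_j}$ commutes with $\mc P^{\beta_l}$ for $l<j$, induction gives
    \[
        \mc P^{\beta_1}\cdots\mc P^{\beta_q}u=\mc Q^{\beta_q}\cdots\mc Q^{\beta_1}u .
    \]
    Thus $u^{T'}$ is obtained from $u$ by applying, in some order, projections
    $R^\alpha\in\{\mc P^\alpha,\mc Q^\alpha\}$, $\alpha\in T'$, none of which acts on
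    $x_i$. They are orthogonal in $H^{se_i}$, so
    $\|u^{T'}\|_{se_i}\leq\|u\|_{se_i}$. Moreover, for any $w\in H^{se_i}$,
    \[
        \|u-R^\alpha w\|_{se_i}^2\leq\|u-\mc P^\alpha u\|_{se_i}^2+\|u-w\|_{se_i}^2 .
    \]
    Iterating this inequality and summing over $i$ yields \eqref{eq:sob}.
\end{proof}

We introduce the quantity
\[
    \Theta(t)^2:=\sum_{\alpha\in T}\sum_k
    \min\{1,t/\sigma_k^\alpha\}^2(c_k^\alpha)^2 .
\]
We have $\Theta(t)\lesssim\|u\|_s$, and $\Theta(t)\to0$ as $t\to0$ by dominated
convergence. If $t$ is a threshold for $\br$, then \eqref{eq:sob} gives
\begin{align}\label{eq:theta}
    \|u-u^{T'}\|_s\leq\Theta(t)\quad\text{for all }T'\subset T.
\end{align}
The next lemma uses the upper bound on the discarded singular values.

\begin{lemma}\label{lem:direct}
    If $t$ is a threshold for $\br$ and $0<h\leq1$, then
    $\|A_h(u-u_\br)\|_\infty\leq p\,t\,h^{-d/2}$.
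\end{lemma}
\begin{proof}
    Let $f=f_1\otimes\cdots\otimes f_d$. By telescoping,
    \[
        \dpair{u-u_\br}{f}_0=\sum_{j=1}^p
        \dpair{u-\mc P^{\alpha_j}u}{\mc P^{\alpha_{j-1}}\cdots\mc P^{\alpha_1}f}_0 .
    \]
    For $l<j$, the set $\alpha_l$ lies in $\alpha_j$ or in $\alpha_j^c$. Therefore
    $\mc P^{\alpha_{j-1}}\cdots\mc P^{\alpha_1}f=g\otimes g'$ with
    $g\in L^2(\Omega_{\alpha_j})$, $g'\in L^2(\Omega_{\alpha_j^c})$ and
    $\|g\|_0\|g'\|_0\leq\|f\|_0$. All $\alpha_j$-singular values of
    $u-\mc P^{\alpha_j}u$ are at most $t$, so the $j$-th summand is bounded by
    $t\|f\|_0$. Now apply \eqref{eq:Ah}.
\end{proof}

The lower bound on the retained singular values gives an inverse estimate. It shows
that $u_\br$ has mixed derivatives that $u$ need not have.

\begin{lemma}\label{lem:inverse}
    For every $\br$ and every $\alpha\in T$, we have
    $u_\br\in H^s(\Omega_\alpha)\otimes_a H^s(\Omega_{\alpha^c})$, the algebraic tensor
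    product. If $t$ is a threshold for $\br$ and $\sigma^\alpha_{r_\alpha}\geq t$, then
    \[
        \|u_\br\|_{\mix,\alpha}\leq 2\,t^{-1}\Theta(t)\|u\|_s .
    \]
\end{lemma}
\begin{proof}
    We drop the superscript $\alpha$ from the SVD. Put
    $T'=\{\beta\in T:\beta\subsetneq\alpha\}$ and
    $T''=\{\beta\in T:\beta\not\subset\alpha\}$. We may enumerate $T$ by listing $T'$
    first, then $\alpha$, then $T''$. The product of the projections in $T'$ has the
    form $S\otimes\id$ with an operator $S$ on $L^2(\Omega_\alpha)$. Consequently,
    \begin{align}\label{eq:rep}
        u_\br=\sum_{k\leq r_\alpha}S\psi_k\otimes w_k,\qquad
        w_k:=\int_{\Omega_\alpha}\psi_k\,u^{T''}dx_\alpha .
    \end{align}
    By \eqref{eq:bessel} and \eqref{eq:sob}, $\sum_k\|w_k\|_s^2\leq\|u\|_s^2$. Since
    $u^{T'}=(S\otimes\id)u$, we also have
    \[
        \sigma_k(\psi_k-S\psi_k)=\int_{\Omega_{\alpha^c}}\phi_k\,(u-u^{T'})\,dx_{\alpha^c}.
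    \]
    Hence $S\psi_k\in H^s(\Omega_\alpha)$, which proves the first assertion.

    Now assume $\sigma_k\geq t$ for $k\leq r_\alpha$. By \eqref{eq:bessel} and
    \eqref{eq:theta},
    \[
        t^2\sum_{k\leq r_\alpha}\|\psi_k-S\psi_k\|_s^2
        \leq\|u-u^{T'}\|_s^2\leq\Theta(t)^2 .
    \]
    Furthermore,
    \[
        t^2\sum_{k\leq r_\alpha}\|\psi_k\|_s^2
        \leq\sum_{k\leq r_\alpha}(t/\sigma_k)^2c_k^2\leq\Theta(t)^2 .
    \]
    So $\sum_{k\leq r_\alpha}\|S\psi_k\|_s^2\leq4t^{-2}\Theta(t)^2$. The triangle and
    Cauchy--Schwarz inequalities, applied to \eqref{eq:rep}, finish the proof.
\end{proof}

\subsection{Comparison with Local Averages}
For the rest of this section $s=d/2$. Since $\alpha$ and $\alpha^c$ both have fewer
than $d$ elements, $H^s(\Omega_\alpha)$ and $H^s(\Omega_{\alpha^c})$ consist of
functions that are continuous up to the boundary. By Lemma \ref{lem:inverse}, every
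truncation of a function in $H^s(\Omega)$ belongs to $C(\cO)$.

For $v\in H^s(\Omega)$ define the seminorm
\[
    \omega(v,h):=\left(\int_{\R^d}\min\{1,h|\xi|\}\,|\xi|^d|\hat v(\xi)|^2d\xi\right)^{1/2}.
\]
By \eqref{eq:fourier}, $\omega(v,h)\lesssim\|v\|_s$, and $\omega(v,h)\to0$ as $h\to0$.

\begin{lemma}\label{lem:osc}
    Let $v\in H^s(\Omega)$ and $0<h'\leq h\leq1$. Then
    \begin{align}\label{eq:vmo}
        \|A_hv-A_{h'}v\|_\infty\lesssim(h/h')^s\,\omega(v,h).
    \end{align}
    If in addition $\|v\|_{\mix,\alpha}<\infty$, then
    \begin{align}\label{eq:osc}
        \|v-A_hv\|_\infty\lesssim\omega(v,h)+h^s\|v\|_{\mix,\alpha}.
    \end{align}
\end{lemma}
\begin{proof}
    Write $E^{\otimes d}v=v_0+v_1$, where $v_0$ contains the frequencies
    $|\xi|\leq1/h$ and $v_1$ the others. By the Cauchy--Schwarz inequality,
    \[
        h\|\nabla v_0\|_\infty\lesssim h\int_{|\xi|\leq1/h}|\xi||\hat v|\,d\xi
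        \leq\omega(v,h)\left(h\int_{|\xi|\leq1/h}|\xi|^{1-d}d\xi\right)^{1/2}
        \lesssim\omega(v,h).
    \]
    This bounds the contribution of $v_0$ to both estimates. Next,
    $\|v_1\|_0\leq h^s\omega(v,h)$. Together with \eqref{eq:Ah} this gives
    \eqref{eq:vmo}.

    For \eqref{eq:osc} it remains to bound $\|v_1\|_\infty$. Let
    $V(\xi)=|\xi|^d+h^d|\xi_\alpha|^d|\xi_{\alpha^c}|^d$. By \eqref{eq:fourier},
    \[
        \|v_1\|_\infty\lesssim\int_{|\xi|>1/h}|\hat v|\,d\xi
        \lesssim\left(\omega(v,h)+h^s\|v\|_{\mix,\alpha}\right)
        \left(\int_{|\xi|>1/h}\frac{d\xi}{V(\xi)}\right)^{1/2}.
    \]
    After the substitution $\zeta=h\xi$, the last integral equals
    \[
        \int_{|\zeta|>1}\frac{d\zeta}{|\zeta|^d+|\zeta_\alpha|^d|\zeta_{\alpha^c}|^d}
        \leq3\int_{\R^\alpha}\frac{d\zeta_\alpha}{1+|\zeta_\alpha|^d}
        \int_{\R^{\alpha^c}}\frac{d\zeta_{\alpha^c}}{1+|\zeta_{\alpha^c}|^d}.
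    \]
    Both factors are finite, since they are integrals in fewer than $d$ dimensions.
\end{proof}

We can now prove the main result. Its case $d=2$, $t=\sigma_r$ is \eqref{eq:intro}.

\begin{theorem}\label{thm:main}
    Let $0\neq u\in H^{d/2}(\Omega)$ and let $T$ be any tree. Then
    \begin{align}\label{eq:equi}
        \lim_{t\to0}\ \sup_\br\ \big\|u_\br-A_{t^{2/d}}u\big\|_\infty=0,
    \end{align}
    where the supremum is taken over all $\br$ for which $t$ is a threshold. Moreover,
    whenever $t$ is a threshold for $\br$,
    \begin{align}\label{eq:bound}
        \|u_\br-A_hu\|_\infty\lesssim\|u\|_{d/2}\qquad\text{for}\quad
        h=\left(t/\|u\|_{d/2}\right)^{2/d}.
    \end{align}
\end{theorem}
\begin{proof}
    Let $t$ be a threshold for $\br$, and choose $\alpha\in T$ with
    $\sigma_{r_\alpha}^\alpha\geq t$. For $0<h\leq1$ write
    \[
        u_\br-A_hu=(u_\br-A_hu_\br)+A_h(u_\br-u).
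    \]
    We estimate the first term by \eqref{eq:osc} and Lemma \ref{lem:inverse}. Here
    $\omega(u_\br,h)\lesssim\omega(u,h)+\Theta(t)$ by \eqref{eq:theta}. The second term
    is covered by Lemma \ref{lem:direct}. The result is
    \begin{align}\label{eq:master}
        \|u_\br-A_hu\|_\infty\lesssim
        \omega(u,h)+\left(1+\frac{h^s}{t}\|u\|_s\right)\Theta(t)+\frac{t}{h^s}.
    \end{align}
    Since $t\leq\|u\|_0\leq\|u\|_s$, we may take $h^s=t/\|u\|_s$. This gives
    \eqref{eq:bound}.

    Now fix $K\geq1$ and, for $t\leq1/K$, take $h^s=Kt$. Combining \eqref{eq:master}
    with \eqref{eq:vmo} for $h'=t^{1/s}$, we obtain
    \[
        \|u_\br-A_{t^{1/s}}u\|_\infty\lesssim
        K\omega\big(u,(Kt)^{1/s}\big)+(1+K\|u\|_s)\Theta(t)+\frac1K .
    \]
    The right-hand side does not depend on $\br$ and tends to $1/K$ as $t\to0$. Since
    $K$ is arbitrary, \eqref{eq:equi} follows.
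\end{proof}

\subsection{Points of Convergence}
In what follows, $\br\to\infty$ means $\min_\alpha r_\alpha\to\infty$. The
\emph{divergence set} of $u$ consists of all $x\in\cO$ at which $u_\br(x)$ has no
finite limit as $\br\to\infty$.

\begin{corollary}\label{cor:points}
    Let $0\neq u\in H^{d/2}(\Omega)$ and let $T$ be any tree.
    \begin{enumerate}
        \item[(i)] For every $x\in\cO$,
        \[
            \limsup_{\br\to\infty}u_\br(x)=\limsup_{h\to0}A_hu(x),
        \]
        and likewise for the lower limits. In particular, the divergence set does not
        depend on $T$.
        \item[(ii)] If a representative of $u$ on $\cO$ is continuous at each point of
        a compact set $F\subset\cO$, then $u_\br$ converges to it uniformly on $F$. The
        truncations converge uniformly on $\cO$ if and only if $u\in C(\cO)$.
        \item[(iii)] If $u$ takes values in a closed interval $I$, possibly unbounded,
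        then $\sup_x\operatorname{dist}(u_\br(x),I)\lesssim\|u\|_{d/2}$ for all $\br$,
        and this supremum tends to zero as $\br\to\infty$.
    \end{enumerate}
\end{corollary}
\begin{proof}
    The bound in (iii) follows from \eqref{eq:bound}, since $A_hu$ takes values in $I$
    and $u_\br=u$ if $\br$ has no threshold.

    If all $\alpha$-ranks, $\alpha\in T$, are finite, then $u=u_\br\in C(\cO)$ for large
    $\br$ and the remaining claims are clear. Otherwise
    $\max_\alpha\sigma^\alpha_{r_\alpha+1}$ is a threshold for $\br$ and tends to zero as
    $\br\to\infty$. Then \eqref{eq:equi} gives ``$\leq$'' in (i) and the limit in
    (iii). It also gives the first claim of (ii), because $A_hu\to u$ uniformly on $F$.
    Conversely, a uniform limit of the $u_\br$ is continuous and equals $u$ by
    \eqref{eq:sob}.

    For ``$\geq$'' in (i), apply \eqref{eq:equi} to $\br(t)$. As $t\to0$, each
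    $r_\alpha(t)$ either tends to infinity or reaches the finite $\alpha$-rank. In the
    latter case it can be increased arbitrarily without changing the truncation. For the
    lower limits, replace $u$ by $-u$.
\end{proof}

\begin{theorem}\label{thm:cap}
    Let $T$ be any tree. A set $Z\subset\cO$ is contained in the divergence set of some
    $u\in H^{d/2}(\Omega)$ if and only if $\capa_{d/2}(Z)=0$.
\end{theorem}
\begin{proof}
    Let $u\in H^{d/2}(\Omega)$ and apply (C1) to $E^{\otimes d}u$. It shows that
    $A_hu(x)$ has a finite limit for all $x\in\cO$ outside a set of zero capacity. By
    Corollary \ref{cor:points}(i), so does $u_\br(x)$.

    Conversely, let $\capa_{d/2}(Z)=0$, and let $u$ be the restriction to $\Omega$ of the
    potential from (C2). By lower semicontinuity, $A_hu(x)\to+\infty$ for every $x\in Z$.
    Hence $u_\br(x)\to+\infty$ on $Z$.
\end{proof}

\begin{remark}
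    Theorem \ref{thm:main} also describes the behavior at points of divergence. The
    bounded function $u(x)=\sin\log\log(4/|x|)$ belongs to $H^1((0,1)^2)$, and
    $A_hu(0)=\sin\log\log(1/h)+o(1)$. Without any knowledge of its singular functions,
    we conclude that
    \[
        u_r(0)=\sin\log\log(1/\sigma_r)+o(1)\qquad\text{as }r\to\infty .
    \]
\end{remark}

\section{Exceptional Sets of Positive Capacity}\label{sec:sets}
We now show that Theorem \ref{thm:cap} extends neither to lower regularity nor to
absolute convergence. Both counterexamples come from one construction.

\subsection{Orthogonal Bumps on a Cantor Set}\label{sec:cantor}
Fix $\chi\in C_c^\infty(0,1)$ with $|\chi|\leq1$, $\int\chi=0$ and $\chi=1$ on
$[1/8,3/8]$, and put $\kappa=\|\chi\|_0^2$. For an interval $J=(a,a+\ell)$, let
$\chi_J=\chi((\cdot-a)/\ell)$. We call $a+\ell\,[1/8,3/8]$ the \emph{core} of $J$.

Let $N_0=\ell_0=1$, and let $N_m\in\N$ and $\ell_m>0$ be such that
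\begin{align}\label{eq:cantor}
    N_m/N_{m-1}\in\N,\qquad 8N_m\ell_m\leq N_{m-1}\ell_{m-1},\qquad m\geq1 .
\end{align}
We define families $\mc J_m$ of $N_m$ intervals of length $\ell_m$, starting from
$\mc J_0=\{(0,1)\}$. Divide the core of each interval in $\mc J_{m-1}$ into
$N_m/N_{m-1}$ equal parts, and center an interval of length $\ell_m$ in each part. This
is possible by \eqref{eq:cantor}.

The functions $\chi_J$, $J\in\bigcup_m\mc J_m$, are orthogonal in $L^2$. Indeed, if two
of them have overlapping supports, then the one with the smaller support has mean zero
and the other is constant on that support.

Let $\mc C=\bigcap_m\bigcup_{J\in\mc J_m}\overline J$. For each $m$, a point of $\mc C$
lies in the core of exactly one $J\in\mc J_m$, so $\chi_J=1$ at that point. Let $\nu$ be
the probability measure on $\mc C$ that gives mass $1/N_m$ to each $J\in\mc J_m$. The
parts used in step $m$ have length $N_{m-1}\ell_{m-1}/(4N_m)$. Counting those that meet
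a given interval, we find
\begin{align}\label{eq:nu}
    \nu([x-\rho,x+\rho])\leq\frac{2}{N_m}+\frac{8\rho}{N_{m-1}\ell_{m-1}}
    \qquad\text{for all }x\in\R,\ \rho>0,\ m\geq1 .
\end{align}

\subsection{Regularity Below $d/2$}
We use the following theorem of K\"orner \cite{Ko99}, which strengthens his result for
$L^2$ functions in \cite{Ko96}. There exist a continuous $2\pi$-periodic function $f$,
with Fourier coefficients $f_n$, and an enumeration $n_1,n_2,\ldots$ of
$\{n:f_n\neq0\}$ with $|f_{n_1}|\geq|f_{n_2}|\geq\ldots$, such that
\begin{align}\label{eq:korner}
    \sup_{j}\Big|\sum_{k\leq j}f_{n_k}e^{in_k\theta}\Big|=\infty
    \quad\text{for almost every }\theta .
\end{align}
For a matrix $M$ and $\tau>0$, let $M^{[\tau]}$ be the sum of those terms of its SVD
whose singular values are at least $\tau$.

\begin{lemma}\label{lem:matrix}
    Let $K>0$. For every sufficiently large even $N$ there is a real $N\times N$ matrix
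    $M$ with entries in $[-1,1]$ such that $\max_{\tau>0}|M^{[\tau]}_{ab}|\geq K$ for at
    least $N^2/4$ pairs $(a,b)$.
\end{lemma}
\begin{proof}
    Normalize K\"orner's function so that $\|f\|_\infty\leq1$. Choose $j_0$ such that the
    maximum over $j\leq j_0$ in \eqref{eq:korner} exceeds $6K+1$ on a set of normalized
    measure greater than $1/2$. Take a de la Vall\'ee Poussin mean of $f$ that retains
    the coefficients $f_{n_k}$, $k\leq j_0$. It is bounded by $3$, and none of its
    coefficients is larger in modulus than the corresponding coefficient of $f$. Multiply
    the coefficient at $n_k$ by $1+\delta_k$, where
    $\delta_1>\cdots>\delta_{j_0}>0$ are small. We obtain a trigonometric polynomial $g$
    with $\|g\|_\infty\leq4$, whose coefficients at $n_1,\ldots,n_{j_0}$ are strictly
    decreasing in modulus and strictly larger than all others. Thus the open set
    \[
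        O=\Big\{\theta:\max_{\eta>0}
        \Big|\sum_{|g_n|\geq\eta}g_ne^{in\theta}\Big|>6K\Big\}
    \]
    has normalized measure greater than $1/2$.

    Let $L=N/2$ be larger than twice the degree of $g$, and consider the $L\times L$
    circulant matrix $G_{ab}=g(2\pi(a-b)/L)$. Its positive singular values are the
    positive numbers $L|g_n|$, and
    \[
        G^{[L\eta]}_{ab}=\sum_{|g_n|\geq\eta}g_ne^{2\pi in(a-b)/L}.
    \]
    For large $L$, at least half of the points $2\pi a/L$ lie in $O$. Hence
    $\max_\tau|G^{[\tau]}_{ab}|>6K$ for at least $L^2/2$ pairs. Finally, put
    \[
        M=\frac14\begin{pmatrix}\operatorname{Re}G&-\operatorname{Im}G\\
        \operatorname{Im}G&\operatorname{Re}G\end{pmatrix}.
    \]
    Passing to this real form respects products and adjoints, so $M^{[\tau/4]}$ is
    obtained from $G^{[\tau]}$ in the same way. Each of the above pairs yields two entries
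    whose maximum over $\tau$ has modulus at least $6K/(4\sqrt2)>K$.
\end{proof}

\begin{theorem}\label{thm:sub}
    Let $0<s<d/2$ and let $T$ be any tree. There exist $u\in H^s(\Omega)\cap C(\cO)$ and
    a Borel set $Z\subset\Omega$ with $\capa_s(Z)>0$ such that all $u_{\br(t)}$ are
    smooth and
    \[
        \limsup_{t\to0}|u_{\br(t)}(x)|=\infty\qquad\text{for all }x\in Z .
    \]
\end{theorem}
\begin{proof}
    Relabel the variables so that some member of $T$ contains $1$ but not $2$. We use the
    construction of Section \ref{sec:cantor}, with $\ell_m$ determined from $N_m$ by
    \begin{align}\label{eq:ell}
        N_m^d\,\ell_m^{\,d-2s}=2^m .
    \end{align}
    Since $s>0$, for fixed $m$ we have $N_m\ell_m\to0$ as $N_m\to\infty$. Given a matrix
    $M^{(m)}$ indexed by $\mc J_m\times\mc J_m$, put
    \begin{align}\label{eq:vm}
        v_m=2^{-m}\sum_{J_1,\ldots,J_d\in\mc J_m}M^{(m)}_{J_1J_2}\,
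        \chi_{J_1}\otimes\cdots\otimes\chi_{J_d}.
    \end{align}
    Inductively, we choose an even $N_m$ so large that \eqref{eq:cantor} holds, that
    Lemma \ref{lem:matrix} provides $M^{(m)}$ for $K=4^m$, and that $(N_m\ell_m)^{d/2}$ is
    smaller than all positive $\alpha$-singular values of $v_1,\ldots,v_{m-1}$, for all
    $\alpha\in T$.

    The summands in \eqref{eq:vm} have disjoint supports. Hence
    \[
        \|v_m\|_\infty\leq2^{-m},\qquad \|v_m\|_0\leq2^{-m}(N_m\ell_m)^{d/2},\qquad
        \|v_m\|_k\lesssim2^{-m}(N_m\ell_m)^{d/2}\ell_m^{-k}
    \]
    for a fixed integer $k>s$. By interpolation and \eqref{eq:ell},
    $\|v_m\|_s\lesssim2^{-m/2}$. Thus $u:=\sum_{m\geq1}v_m$ belongs to
    $H^s(\Omega)\cap C(\cO)$.

    Next, we compute truncations of $u$. Let $X_m$ be the span of
    $\{\chi_J:J\in\mc J_m\}$. These spaces are mutually orthogonal and
    $v_m\in X_m^{\otimes d}$. Therefore the $\alpha$-SVD of $u$ is the union of those of
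    the $v_m$. For the ranks $\br(t)$, the projection $\mc P^\alpha$ acts on
    $X_m^{\otimes d}$ as the corresponding projection for $v_m$. So $u_{\br(t)}$ is the
    sum of the truncations of the $v_m$ at the threshold $t$, of which only finitely many
    are non-zero. In particular, it is smooth.

    Let $\tau_k$ be the positive singular values of $M^{(m)}$. Then
    \[
        v_m=\lambda_m\sum_k\tau_k\,f_k\otimes g_k\otimes e^{\otimes(d-2)},
    \]
    where $\lambda_m>0$, the systems $\{f_k\}$ and $\{g_k\}$ are orthonormal, and $e$ is
    the $L^2$-normalization of $\sum_{J\in\mc J_m}\chi_J$. Let $\tau$ be one of the
    $\tau_k$ and let $t=\lambda_m\tau$. Let $v_m^\tau$ be the part of the above sum with
    $\tau_k\geq\tau$. Equivalently, $v_m^\tau$ is given by \eqref{eq:vm} with
    $(M^{(m)})^{[\tau]}$ in place of $M^{(m)}$. There are three kinds of sets
    $\alpha\in T$.
    \begin{itemize}
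        \item If $\alpha$ contains exactly one of $1,2$, the above sum is the
        $\alpha$-SVD of $v_m$. So $\mc P^\alpha$ maps both $v_m$ and $v_m^\tau$ to
        $v_m^\tau$.
        \item If $\alpha$ contains both, $v_m$ has the single $\alpha$-singular value
        $\|v_m\|_0\geq t$, so $\mc P^\alpha v_m=v_m$. Such an $\alpha$ is a proper
        superset of every set of the first kind, and its projection is applied before
        theirs.
        \item If $\alpha$ contains neither, $\mc P^\alpha$ projects onto
        $e\otimes\cdots\otimes e$ and fixes both $v_m$ and $v_m^\tau$.
    \end{itemize}
    Since a set of the first kind exists, the truncation of $v_m$ is $v_m^\tau$. By the
    choice of the $N_m$, all earlier levels are retained completely and all later levels
    are discarded. Hence
    \begin{align}\label{eq:trunc}
        u_{\br(t)}=v_1+\cdots+v_{m-1}+v_m^\tau .
    \end{align}

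    Let $\mu=\nu^{\otimes d}$. Let $Z_m$ be the set of points of $\mc C^d$ lying in a cube
    $J_1\times\cdots\times J_d$ of level $m$ with
    $\max_\tau|(M^{(m)})^{[\tau]}_{J_1J_2}|\geq4^m$. Then $\mu(Z_m)\geq1/4$. By
    \eqref{eq:trunc}, for each $x\in Z_m$ there is a $t\leq\|v_m\|_0$ with
    $|u_{\br(t)}(x)|\geq2^m-1$. So the asserted divergence holds on $Z=\limsup_mZ_m$, and
    $\mu(Z)\geq1/4$.

    Finally, \eqref{eq:nu} and \eqref{eq:ell} give, uniformly in $x$,
    \[
        \int_{\ell_m}^{\ell_{m-1}}\mu(B(x,\rho))\rho^{2s-d-1}d\rho
        \lesssim N_m^{-d}\ell_m^{2s-d}+N_{m-1}^{-d}\ell_{m-1}^{2s-d}=3\cdot2^{-m}.
    \]
    This is summable in $m$. By (C3), $\capa_s(Z)>0$.
\end{proof}

\subsection{Absolute Convergence}
We return to $d=2$ and $u\in H^1(\Omega)$, and denote points by $(x,y)$. A finite Borel
measure $\mu$ on $\cO$ has \emph{logarithmic order} $\gamma$ if, for some constant $C$,
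\[
    \mu(B(z,\rho))\leq C\log^{-\gamma}(1/\rho)\qquad
    \text{for all }z\in\R^2,\ 0<\rho\leq1/2 .
\]
By (C3) and Theorem \ref{thm:cap}, the SVD of $u$ converges $\mu$-almost everywhere
whenever $\gamma>1$. For absolute convergence the critical order is $2$.

\begin{theorem}\label{thm:abs}
    Let $\Omega=(0,1)^2$.
    \begin{enumerate}
        \item[(i)] If $u\in H^1(\Omega)$ and $\mu$ has logarithmic order $\gamma>2$, then
        $\sum_k\sigma_k|\psi_k(x)\phi_k(y)|<\infty$ for $\mu$-almost every $(x,y)$.
        \item[(ii)] There exist $u\in H^1(\Omega)\cap C(\cO)$ with simple singular values
        and a probability measure $\mu$ of logarithmic order $2$ such that
        $\sum_k\sigma_k|\psi_k(x)\phi_k(y)|=\infty$ on the support of $\mu$. This support
        has positive $H^1$-capacity, and the SVD of $u$ converges uniformly.
    \end{enumerate}
\end{theorem}
\begin{proof}
    (i) Assume $\|u\|_1=1$. Constants in this part may depend on $\mu$. Put
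    \[
        \Lambda_m=\{k:2^{-m}\leq\sigma_k<2^{1-m}\},\qquad
        \varepsilon_m^2=\sum_{k\in\Lambda_m}c_k^2,\qquad
        F_m(x,y)=\sum_{k\in\Lambda_m}\sigma_k|\psi_k(x)\phi_k(y)| .
    \]
    Then $\sum_m\varepsilon_m^2=1$ by Lemma \ref{lem:sob}. Each $F_m$ is bounded, so it
    suffices to consider large $m$. Partition $[0,1]$ into intervals $J$ with lengths
    between $m^42^{-m}$ and $2m^42^{-m}$. For the vector-valued functions
    $\Psi=(\psi_k)_{k\in\Lambda_m}$ and $\Phi=(\phi_k)_{k\in\Lambda_m}$ set
    \[
        a_J=2^{-m}\|\Psi'\|_{L^2(J)},\qquad b_J=2^{-m}\|\Phi'\|_{L^2(J)} .
    \]
    Both $\sum_Ja_J^2$ and $\sum_Jb_J^2$ are at most $\varepsilon_m^2\leq1$.

    Let $x\in J$ and define $L\leq m^4$ by $1/L=\max\{m^{-4},a_J\}$. Choose a closed
    interval $I\subset\overline J$ of length $L2^{-m}$ that contains $x$. By Bessel's
    inequality, the mean of $\Psi$ over $I$ has Euclidean norm at most $|I|^{-1/2}$.
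    Therefore
    \[
        |\Psi(x)|\leq|I|^{-1/2}+|I|^{1/2}\|\Psi'\|_{L^2(J)}
        =2^{m/2}\big(L^{-1/2}+L^{1/2}a_J\big)
        \leq2^{1+m/2}\max\{m^{-2},a_J^{1/2}\}.
    \]
    The same estimate holds for $\Phi$ with $b_J$. Thus, for $(x,y)\in J\times J'$,
    \[
        F_m(x,y)\leq2^{1-m}|\Psi(x)||\Phi(y)|\leq8m^{-2}+8(a_Jb_{J'})^{1/2}.
    \]
    Since $\mu(J\times J')\lesssim m^{-\gamma}$, H\"older's inequality gives
    \[
        \int F_m\,d\mu\lesssim m^{-2}+
        \Big(\sum_{J,J'}a_J^2b_{J'}^2\,\mu(J\times J')\Big)^{1/4}
        \lesssim m^{-2}+m^{-\gamma/4}\varepsilon_m .
    \]
    For $\gamma>2$ this is summable by the Cauchy--Schwarz inequality.

    (ii) In Section \ref{sec:cantor}, take $\ell_m=16^{-m}$ and let $N_m$ be the largest
    power of two not exceeding $m$, for $m\geq1$. Then \eqref{eq:cantor} holds. For
    $\ell_m\leq\rho\leq\ell_{m-1}$, the right-hand side of \eqref{eq:nu} is at most
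    $36/m$. So $\mu=\nu\otimes\nu$ has logarithmic order $2$, and its support $\mc C^2$
    has positive capacity by (C3).

    Let $W^{(m)}$ be an orthogonal $N_m\times N_m$ matrix with entries $\pm N_m^{-1/2}$,
    i.e., a normalized Hadamard matrix. The functions
    \[
        \psi_{m,k}=(\kappa\ell_m)^{-1/2}\sum_{J\in\mc J_m}W^{(m)}_{Jk}\chi_J,
        \qquad m\geq2,\ 1\leq k\leq N_m,
    \]
    are orthonormal in $L^2$, and $\|\psi_{m,k}\|_1\lesssim\ell_m^{-1}$. Put
    $\eta_m=1/(m\log m)$. For each $m$ choose distinct numbers
    $\delta_{m,k}\in[0,2^{-m}]$, and define
    \begin{align}\label{eq:absu}
        u=\sum_{m\geq2}(-1)^m\eta_m\kappa\ell_m\sum_{k=1}^{N_m}
        (1+\delta_{m,k})\,\psi_{m,k}\otimes\psi_{m,k}.
    \end{align}
    The terms are orthogonal in $H^1$, and the sum of their squared norms is bounded by a
    multiple of $\sum_mN_m\eta_m^2<\infty$. Thus $u\in H^1(\Omega)$. Up to signs and
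    order, \eqref{eq:absu} is its SVD, and the singular values are simple. On $\mc C$ we
    have $|\psi_{m,k}|=(\kappa\ell_mN_m)^{-1/2}$. Hence on $\mc C^2$ the sum of the
    absolute values of the terms is at least $\sum_m\eta_m=\infty$.

    It remains to show that $u$ is continuous. Since $W^{(m)}$ is orthogonal, the $m$-th
    summand of \eqref{eq:absu} equals $(-1)^m\eta_m(D_m+R_m)$, where
    \[
        D_m=\sum_{J\in\mc J_m}\chi_J\otimes\chi_J,\qquad\|R_m\|_\infty\leq2^{-m}.
    \]
    We have $|D_m|\leq1$. If $D_m(x,y)\neq0$, then $x$ and $y$ lie in the same interval of
    $\mc J_m$, so $D_l(x,y)=1$ for all $l<m$. By the estimate for alternating series,
    \[
        \Big\|\sum_{m=m_0}^{m_1}(-1)^m\eta_mD_m\Big\|_\infty\leq2\eta_{m_0}.
    \]
    Therefore the series over $m$ in \eqref{eq:absu} converges uniformly and
    $u\in C(\cO)$. The SVD of $u$ then converges uniformly by Corollary
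    \ref{cor:points}(ii).
\end{proof}

\begin{thebibliography}{99}

\bibitem{AH} D.~R. Adams and L.~I. Hedberg,
\emph{Function Spaces and Potential Theory}, Springer, Berlin, 1996.

\bibitem{AN1} M. Ali and A. Nouy,
Singular value decomposition in Sobolev spaces: Part I,
\emph{Z. Anal. Anwend.} 39 (2020), 349--369; arXiv:1809.11001.

\bibitem{AN2} M. Ali and A. Nouy,
Singular value decomposition in Sobolev spaces: Part II,
\emph{Z. Anal. Anwend.} 39 (2020), 371--394; arXiv:1912.11293.

\bibitem{Beurling} A. Beurling,
Ensembles exceptionnels, \emph{Acta Math.} 72 (1940), 1--13.

\bibitem{Fejer} L. Fej\'er,
La convergence sur son cercle de convergence d'une s\'erie de puissance effectuant une
repr\'esentation conforme du cercle sur le plan simple,
\emph{C. R. Acad. Sci. Paris} 156 (1913), 46--49.

\bibitem{Lars} L. Grasedyck,
Hierarchical singular value decomposition of tensors,
\emph{SIAM J. Matrix Anal. Appl.} 31 (2010), 2029--2054.

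\bibitem{HB} W. Hackbusch,
\emph{Tensor Spaces and Numerical Tensor Calculus}, Springer, Heidelberg, 2012.

\bibitem{Linf} W. Hackbusch,
$L^\infty$ estimation of tensor truncations, \emph{Numer. Math.} 125 (2013), 419--440.

\bibitem{Hammerstein} A. Hammerstein,
\"Uber die Entwicklung des Kernes linearer Integralgleichungen nach Eigenfunktionen,
\emph{Sitzungsber. Preuss. Akad. Wiss.} (1923), 181--184.

\bibitem{JT} S. Jeong and A. Townsend,
Extending Mercer's expansion to indefinite and asymmetric kernels, arXiv:2409.16453.

\bibitem{KT} S.~V. Konyagin and V.~N. Temlyakov,
Convergence of greedy approximation II. The trigonometric system,
\emph{Studia Math.} 159 (2003), 161--184.

\bibitem{Ko96} T.~W. K\"orner,
Divergence of decreasing rearranged Fourier series,
\emph{Ann. of Math.} 144 (1996), 167--180.

\bibitem{Ko99} T.~W. K\"orner,
Decreasing rearranged Fourier series, \emph{J. Fourier Anal. Appl.} 5 (1999), 1--19.

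\bibitem{Mercer} J. Mercer,
Functions of positive and negative type, and their connection with the theory of
integral equations, \emph{Philos. Trans. Roy. Soc. London Ser. A} 209 (1909), 415--446.

\bibitem{Smithies} F. Smithies,
The eigen-values and singular values of integral equations,
\emph{Proc. London Math. Soc.} (2) 43 (1938), 255--279.

\bibitem{TT} A. Townsend and L.~N. Trefethen,
Continuous analogues of matrix factorizations,
\emph{Proc. R. Soc. A} 471 (2015), 20140585.

\bibitem{Andre} A. Uschmajew,
Regularity of tensor product approximations to square integrable functions,
\emph{Constr. Approx.} 34 (2011), 371--391.

\end{thebibliography}

\end{document}
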